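# Pan-private Algorithms from Arbitrary Sketches: A Tight Trade-off Between Multiplicative and Additive Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a statistic of fully dynamic data has a small randomized sketch. How well can it be estimated by a *pan-private* algorithm, which must stay differentially private even if its memory is read once? We answer this for subadditive statistics, a class that includes all norms, distinct counts and the cropped first moment.

Suppose $S$ bits suffice to compare the statistic with any given threshold, up to a factor $\gamma$. Then, for every $\rho\ge 2\gamma$, there is a pan-private algorithm with approximation ratio $\rho$ and additive error $2^{O(\gamma S/\rho)}$ times the sensitivity, up to logarithmic factors. This holds even if the $S$ bits are those of an interactive protocol. We show that the exponent is optimal up to a constant factor, already for linear sketches and data without deletions. In particular, for a large constant $\gamma$, the best ratio that can be guaranteed together with additive error polynomial in $S$ is $\Theta(S/\log S)$.

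**Keywords:** Differential Privacy, Pan-Privacy, Sketching

## 1. INTRODUCTION

Imagine a service that tracks subscribers as they log in and out. The subscribers belong to many overlapping groups, and the operator wants to know how strongly those now online are concentrated in a few groups. Without privacy, a small sketch holding a random sample of them will do. But anyone who reads the sketch learns who was sampled. Must the operator start over, or does the existence of the sketch already guarantee a private solution?

*Pan-privacy* [7] requires differential privacy against such a reader. Mir, Muthukrishnan, Nikolov and Wright [12] designed pan-private algorithms from sketches, and in their Section 3.1 they proposed a general recipe. It takes an $S$-bit linear sketch for a subadditive statistic $f$ of sensitivity $\Delta$, and initializes it with noise from the exponential mechanism. The recipe is meant to keep the approximation ratio and add only $O(S\Delta/\varepsilon)$ to the error.

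Their argument shows that the noisy sketch of $a$ is the exact sketch of $a+c$ for some $c$ with $f(c)$ small. This suffices if the sketch is correct on all vectors at once. For a randomized sketch, however, $c$ depends on the random matrix, so the guarantee of the sketch does not apply to $a+c$. We will see that the conclusion can then fail.

This leads to our question. *If a private algorithm may trade approximation ratio for additive error, what does a sketch of $S$ bits guarantee?* Subadditivity, the hypothesis singled out in [12], turns out to give a strong answer: multiplying the ratio by $D$ takes a $D$-th root of the additive error bound.

### 1.1 Our Contributions

Call $f$ *$(\gamma,S)$-testable* if, for every $r$, two parties holding $u$ and $w$ can distinguish $f(w-u)\le r$ from $f(w-u)>\gamma r$ with $S$ bits of communication. Linear sketches give such tests, as do nonlinear sketches and multi-pass turnstile algorithms.

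1. *An algorithm for every testable statistic.* For every subadditive $(\gamma,S)$-testable $f$ and every $\rho\ge2\gamma$, there is a single-pass $\varepsilon$-pan-private algorithm for fully dynamic data with ratio $\rho$ and additive error
$$2^{O(\gamma S/\rho)}\cdot\frac{\Delta}{\varepsilon^2}\cdot\mathrm{polylog}(mZ/\varepsilon).$$
Here $m$ is the number of IDs and $Z$ bounds their states (Theorem 1).

2. *A matching lower bound.* For $\rho\ge\gamma\ge1000$ and $S\ge C(\rho/\gamma)\log\rho$, some such statistic requires additive error $2^{\Omega(\gamma S/\rho)}\Delta$ at ratio $\rho$. This holds even with approximate privacy, unbounded memory and no deletions (Theorem 2).

3. *The price of polynomial additive error.* For constant $\gamma\ge 1000$, additive error $S^{O(1)}\Delta$ is attainable at ratio $O(S/\log S)$, and in general at no asymptotically smaller ratio (Corollary 1).

Earlier noisy linear sketches treat particular problems, such as distinct counts [13] and frequency estimation [14, 17]. Black-box transformations of approximation algorithms [3, 8, 16] protect the outputs but not the memory. McGregor et al. [11] make deterministic two-party protocols private. Aamand, Chen and Silwal [1] use multiplicative error to avoid additive lower bounds for specific statistics under continual release. We know of no earlier general trade-off for pan-privacy.

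The closest precedent for our upper bound does not concern privacy. Andoni, Krauthgamer and Razenshteyn [2] embed every $(\gamma,S)$-testable *norm* into $\ell_p$, for fixed $p<1$, with distortion $O(\gamma S)$. This corresponds to the endpoint $\rho\approx\gamma S$. We borrow their idea of running the protocol on a sum of many inputs. To cover all ratios, and statistics that are not homogeneous, we combine it with a truncation of likelihood ratios in the style of Braverman and Weinstein [4].

Our lower bound uses the hybrid argument by which Cheu and Ullman [5] separated central privacy from pan-privacy exponentially. The new ingredient is a statistic whose sketch is small enough to match the upper bound at every ratio.

Section 2 fixes definitions, Section 3 gives the algorithm, and Section 4 proves the lower bound. Section 5 discusses the limits of the results.

## 2. BACKGROUND

### 2.1 Model and Notation

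The input is a sequence of updates $(i,d)\in[m]\times\mathbb Z$, where $m\ge 2$. Null updates are allowed. An update adds $d$ to coordinate $i$ of the *state vector* $a$, which starts at zero and always satisfies $\|a\|_\infty\le Z$. Data is *partly dynamic* if all $d\ge0$, and *fully dynamic* in general. We write $\log$ for $\log_2$.

A statistic $f:\mathbb Z^m\to[0,\infty)$ is *subadditive* if $f(0)=0$ and $|f(x+y)-f(x)|\le f(y)$ for all $x,y$. The possible effects of one user, and the *sensitivity* of $f$, are
$$V=\{ze_i: i\in[m],\ z\in\mathbb Z,\ |z|\le2Z\},\qquad \Delta=\max_{v\in V}f(v).$$
Thus $f(a)\le m\Delta$. We assume $\Delta>0$.

An algorithm has *ratio* $\rho$ and *additive error* $E$ if, on every input, its output lies in $[f(a)/\rho-E,\ f(a)+E]$ with probability at least $2/3$.

### 2.2 Pan-privacy

At each step, an algorithm computes its new memory from its old memory, the update, the time and fresh coins. Any retained coins are part of the memory. Two sequences are *neighbors* if, for some $i$, they become identical when all updates to $i$ are replaced by null updates.

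**Definition 1** ([7]). An algorithm is *$(\varepsilon,\delta)$-pan-private* if, for all neighbors $\sigma,\sigma'$, all times $t$ and all events $\mathcal E$,
$$\Pr_\sigma[(\text{memory at }t,\ \text{output})\in\mathcal E]\le e^\varepsilon\Pr_{\sigma'}[(\text{memory at }t,\ \text{output})\in\mathcal E]+\delta.$$
We omit $\delta$ when it is zero.

We use two standard facts [6]. Adding Laplace noise of scale $s/\varepsilon$ to a quantity of sensitivity $s$ is $\varepsilon$-differentially private. Also, the privacy parameters of independently run mechanisms add.

Our lower bound only uses privacy against replacing one unit insertion by another. It therefore also holds for the neighbor relation of [12].

### 2.3 Sketches and Characters

**Definition 2.** Let $\gamma\ge1$. A statistic $f$ is *$(\gamma,S)$-testable on range $N$* if for every $r>0$ there is a public-coin protocol with the following properties. Its inputs are $u,w\in\{0,\dots,N-1\}^m$, and it exchanges at most $S$ bits, including the answer. It accepts with probability at least $2/3$ if $f(w-u)\le r$, and with probability at most $1/3$ if $f(w-u)>\gamma r$.

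This is the measure of sketch size used in [2]. An $s$-bit linear sketch $L$ that estimates $f$ within ratio $\gamma$ gives $S=s+1$: one party sends $Lu$, and the other decodes $Lw-Lu$.

Let $G=\mathbb Z_N^m$. We also regard functions on $G$ as periodic functions on $\mathbb Z^m$. The characters of $G$ are the maps $\chi(x)=\exp(2\pi \mathrm i\langle y,x\rangle/N)$ for $y\in G$. For $g=\sum_\chi\hat g(\chi)\chi$, we write $\|\hat g\|_1=\sum_\chi|\hat g(\chi)|$.

## 3. PAN-PRIVATE ALGORITHMS FOR SUBADDITIVE STATISTICS

For each threshold, we proceed in three steps:

- replace the protocol by a function of small Fourier norm, at the cost of a wider gap;
- smooth that function until no user has much influence on its characters; and
- evaluate it from noisy modular counters.

Fix an integer $D\ge1$ and set
$$\Gamma=(\gamma+1)D-1,\qquad M=2^{20(S/D+1)},\qquad R=3mZ,\qquad N=100DR.$$
Throughout this section, $f$ is subadditive and $(\gamma,S)$-testable on range $N$.

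### 3.1 Trading the Gap for Fourier Norm

The next lemma is the source of the trade-off. We run the protocol on the two ends of a $D$-step random walk. An average step then accounts for only about $S/D$ bits of the transcript.

**Lemma 1.** *For every $r>0$ there is $g:G\to\mathbb R$ with $\|\hat g\|_1\le M$ such that, for all $x\in\mathbb Z^m$ with $\|x\|_1\le R$,*
$$f(x)\le r\ \Rightarrow\ g(x)\ge0.55,\qquad f(x)>\Gamma r\ \Rightarrow\ g(x)\le0.35.$$

*Proof.* Call these two kinds of vectors *near* and *far*. Let $\mathcal C$ be the set of real functions $g$ with $\|\hat g\|_1\le M$ and $g\le0.35$ on all far vectors. This set is compact and convex. By the minimax theorem, it suffices to find, for each distribution $\mu$ on near vectors, some $g\in\mathcal C$ with $\mathbb E_\mu g\ge0.55$.

Take the protocol for threshold $Dr$, and run it on elements of $G$ through their representatives in $\{0,\dots,N-1\}^m$. Let $u\in G$ be uniform and $\|y\|_1\le DR$. The representatives of $u$ and $u+y$ differ by exactly $y$, except with probability at most $\|y\|_1/N\le0.01$. Therefore
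$$\Pr[(u,u+y)\text{ is accepted}]\quad\begin{cases}\ge0.65&\text{if }f(y)\le Dr,\\ \le0.35&\text{if }f(y)>\gamma Dr.\end{cases}\tag{1}$$

**The walk.** Fix the public coins. The at most $2^S$ transcripts $\tau$ partition $G\times G$ into rectangles $\mathcal A_\tau\times\mathcal B_\tau$. Let $W_j$ denote a sum of $j$ independent samples from $\mu$. For $0\le t\le D$, put
$$A_t(\tau,u)=\Pr[u-W_t\in\mathcal A_\tau],\qquad B_t(\tau,u)=\Pr[u+W_{D-t}\in\mathcal B_\tau].$$

Let $U_0$ be uniform on $G$, and let $U_t=U_{t-1}+X_t$ with independent $X_t\sim\mu$. Let $T$ be the transcript on $(U_0,U_D)$. Each $U_t$ is uniform and independent of $(X_1,\dots,X_D)$, so
$$\Pr[T=\tau\mid U_t=u]=A_t(\tau,u)B_t(\tau,u),\tag{2}$$
$$\Pr[T=\tau\mid U_{t-1}=u,\ U_t=w]=A_{t-1}(\tau,u)B_t(\tau,w).\tag{3}$$
For $1\le t\le D$, define the almost surely positive ratios
$$P_t=\frac{A_{t-1}(T,U_{t-1})}{A_t(T,U_t)},\qquad Q_t=\frac{B_t(T,U_t)}{B_{t-1}(T,U_{t-1})}.$$
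Since $A_0(T,U_0)=B_D(T,U_D)=1$, telescoping and (2) give
$$\sum_t\mathbb E\log P_t=H(T\mid U_D)\le S,\qquad \sum_t\mathbb E\log Q_t=H(T\mid U_0)\le S.$$

By (3) and (2),
$$\mathbb E[1/P_t]\le\mathbb E\sum_\tau A_t(\tau,U_t)B_t(\tau,U_t)=1.$$
As $\log z\le z$, the negative part of $\log P_t$ has mean at most 1. The same argument applies to $Q_t$. For $t$ uniform in $[D]$, Markov's inequality for the positive parts now yields
$$\Pr[P_t>M]+\Pr[Q_t>M]\le\frac{2(S/D+1)}{\log M}=0.1.\tag{4}$$

**The function.** Define
$$F_t(u,w)=\sum_{\tau\text{ accepting}}\min\{A_{t-1}(\tau,u),\,MA_t(\tau,w)\}\cdot\min\{B_t(\tau,w),\,MB_{t-1}(\tau,u)\}.$$
Let $g(x)$ be the mean of $F_t(u,u+x)$ over the coins, uniform $t\in[D]$ and uniform $u\in G$. We check the three required properties.

First, the summand for $\tau$ is the area of the intersection of the planar rectangles
$$[0,A_{t-1}(\tau,u)]\times[0,MB_{t-1}(\tau,u)]\quad\text{and}\quad[0,MA_t(\tau,w)]\times[0,B_t(\tau,w)].$$
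Take their indicator functions, using one copy of the plane for each accepting $\tau$. This writes $F_t(u,w)=\langle\psi(w),\phi(u)\rangle$ in a Hilbert space. By (2), both $\|\phi(u)\|^2$ and $\|\psi(w)\|^2$ are at most $M$. Moreover,
$$\mathbb E_u F_t(u,u+x)=\sum_\chi\langle\hat\psi(\chi),\hat\phi(\chi)\rangle\,\chi(x).$$
By Cauchy–Schwarz and Parseval, the absolute values of these coefficients sum to at most $M$. Averaging gives $\|\hat g\|_1\le M$.

Second, let $x$ be far, and bound each minimum by its first argument. Then $g(x)$ is at most the acceptance probability on $(u-W_{t-1},\ u+x+W_{D-t})$, where the two sums are independent. The difference $y$ of these inputs is $x$ plus $D-1$ near vectors. The first input is uniform and independent of $y$. We have $\|y\|_1\le DR$ and
$$f(y)>\Gamma r-(D-1)r=\gamma Dr.$$
Hence $g(x)\le0.35$ by (1).

Third, $f(X_1+\dots+X_D)\le Dr$. So (3), (1) and (4) give
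$$\mathbb E_\mu g\ge\Pr[T\text{ accepts},\ P_t\le M,\ Q_t\le M]\ge0.65-0.1=0.55.\qquad\square$$

### 3.2 Limiting the Influence of One User

One user might still affect most characters of $g$. We prevent this with a mass-decrement argument, of a kind familiar from work on functions of small Fourier norm [9].

**Lemma 2.** *Let $\|\hat g\|_1\le M$, let $k\ge1$, and put $J=\lceil\log 8k\rceil$ and $K=32kJ$. There is a random vector $Y$, always a sum of at most $K$ elements of $V$, such that $h(x)=\mathbb E\,g(x+Y)$ satisfies*
$$\|\hat h\|_1\le M,\qquad \sum_\chi|\hat h(\chi)|\,|1-\chi(v)|\le M/k\quad\text{for all }v\in V.\tag{5}$$

*Proof.* For $z=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, we have
$$|1-z|\le4\cdot2^{-J}+2\sum_{j=0}^{J-1}2^{-j}\,|1-z^{2^j}|^2.\tag{6}$$
If $|\theta|\le\pi2^{-J}$, the first term suffices. Otherwise some $j<J$ has $\pi/2<2^j|\theta|\le\pi$. For this $j$, we have $|1-z^{2^j}|^2\ge2$ and $|1-z|\le\pi2^{-j}$.

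Start with $h=g$. If some $v$ violates (5), then by (6) there is $j<J$ with
$$\sum_\chi|\hat h(\chi)|\,|1-\chi(2^jv)|^2>\frac{2^jM}{4kJ}.$$
Replace $h(x)$ by $\tfrac12\big(h(x)+h(x+2^jv)\big)$. On the unit circle, $|1+z|/2\le1-|1-z|^2/8$. Thus $\|\hat h\|_1$ drops by more than $2^jM/K$.

Repeating this step must end, and the numbers $2^j$ used sum to at most $K$. Let $Y$ include each of the shifts $2^jv$ independently with probability $1/2$. $\square$

### 3.3 Noisy Modular Counters

Let $h$ be real and satisfy (5). We sample its characters, as in random Fourier features [15]. Draw a pair $(\chi,c)$ by choosing $\chi$ with probability $|\hat h(\chi)|/M$ and setting $c=\hat h(\chi)/|\hat h(\chi)|$. With the remaining probability, take $\chi\equiv1$ and $c=0$. Then
$$\mathbb E[c\chi(x)]=h(x)/M,\qquad \mathbb E|1-\chi(v)|\le1/k\quad(v\in V).$$
Given $\varepsilon_0,\eta_0\in(0,1]$, we use the parameters
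$$\Lambda=2+2\ln\frac{4|V|}{\eta_0},\qquad\kappa=\frac{\varepsilon_0}{4\Lambda},\qquad k=\Big\lceil\frac{5000M^2}{\kappa^2}\ln\frac4{\eta_0}\Big\rceil.\tag{7}$$

---

**Algorithm 1** Pan-private evaluation of $h(a)$

**INPUT:** $\varepsilon_0$, $\eta_0$, and $h$ satisfying (5) for the $k$ in (7)

1. Draw independent pairs $(\chi_j,c_j)$ for $j\in[k]$.
2. If $\sum_j|1-\chi_j(v)|>\Lambda$ for some $v\in V$, ignore the data and return 0.
3. Draw each $s_j$ independently from the $N$-th roots of unity, with $\Pr[s_j=z]=(1+\kappa\,\mathrm{Re}\,z)/N$.
4. On update $(i,d)$, set $s_j\leftarrow s_j\chi_j(de_i)$ for all $j$.

**OUTPUT:** $\dfrac{2M}{\kappa k}\Big(\sum_j\mathrm{Re}(c_js_j)+\mathrm{Lap}(1/\kappa)\Big)$

---

Each $s_j$ is a linear counter modulo $N$ that starts from noise, like the cropped-moment counters of [12].

**Lemma 3.** *Algorithm 1 is $\varepsilon_0$-pan-private. With probability at least $1-\eta_0$, it returns $h(a)\pm0.08$.*

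*Proof.* For privacy, fix pairs that pass Step 2. They do not depend on the data. When the state vector is $a$, the counters are independent, with
$$\Pr[s_j=z]=\big(1+\kappa\,\mathrm{Re}(z\overline{\chi_j(a)})\big)/N.$$
Since $\kappa\le1/2$, replacing $a$ by $a+v$ changes the natural logarithm of this probability by at most $2\kappa|1-\chi_j(v)|$. So the memory at any time has privacy loss at most $2\kappa\Lambda=\varepsilon_0/2$.

Now condition on that memory. For neighboring inputs, the sums of the remaining updates differ by $v-v'$ for some $v,v'\in V$. The sum in the output therefore changes by at most $2\Lambda$. The Laplace noise limits the further privacy loss to $2\Lambda\kappa=\varepsilon_0/2$.

For accuracy, the inequality $e^{y/2}\le1+y$ on $[0,2]$ gives
$$\mathbb E\exp\Big(\tfrac12\sum_j|1-\chi_j(v)|\Big)\le e.$$
Hence Step 2 stops the algorithm with probability at most $|V|e^{1-\Lambda/2}=\eta_0/4$.

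Consider the algorithm without Step 2. Each counter has initial mean $\kappa/2$. The final terms $\mathrm{Re}(c_js_j)$ are therefore independent, lie in $[-1,1]$, and have mean $\kappa h(a)/(2M)$. Put $b=\kappa k/(50M)$. By Hoeffding's inequality, their sum deviates from its mean by more than $b$ with probability at most $2e^{-b^2/(2k)}\le\eta_0/2$. The Laplace noise exceeds $b$ in absolute value with probability $e^{-\kappa b}\le\eta_0/4$. Outside these events, the error is at most $4Mb/(\kappa k)=0.08$. $\square$

**Theorem 1.** *Let $f$ be subadditive and $(\gamma,S)$-testable on range $300DmZ$, and let $\alpha,\varepsilon\in(0,1]$. There is an $\varepsilon$-pan-private algorithm for $f$ on fully dynamic data with ratio $(1+\alpha)((\gamma+1)D-1)$ and additive error*
$$2^{O(1+S/D)}\cdot\frac{\Delta}{\alpha^2\varepsilon^2}\cdot\mathrm{polylog}\frac{mZ}{\alpha\varepsilon}.$$
*In particular, if $\rho\ge2\gamma$ and the range is at least $300\rho mZ$, then ratio $\rho$ is attainable with additive error $2^{O(1+\gamma S/\rho)}\Delta\,\varepsilon^{-2}\,\mathrm{polylog}(mZ/\varepsilon)$.*

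*Proof.* Let $L=1+\lceil\log_{1+\alpha}2m\rceil$, $\varepsilon_0=\varepsilon/L$ and $\eta_0=1/(3L)$. Take $k$ from (7) and $K=O(k\log k)$ from Lemma 2. We achieve additive error $K\Delta$, which is within the stated bound. If $K\ge m$, returning 0 suffices, so assume $K<m$.

For each threshold $r_j=(1+\alpha)^j\Delta$, $0\le j<L$, Lemmas 1 and 2 give a function $h_j$. The shift $Y$ always satisfies $\|a+Y\|_1\le mZ+2ZK\le R$ and $|f(a+Y)-f(a)|\le K\Delta$. Hence
$$f(a)+K\Delta\le r_j\ \Rightarrow\ h_j(a)\ge0.55,\qquad f(a)-K\Delta>\Gamma r_j\ \Rightarrow\ h_j(a)\le0.35.$$

Run independent copies of Algorithm 1 for all the $h_j$. Together they are $\varepsilon$-pan-private. Return $r_j/(1+\alpha)$ for the least $j$ whose estimate exceeds $0.45$, or 0 if there is none.

With probability at least $2/3$, all estimates are accurate. In that case such a $j$ exists, because $r_{L-1}\ge2m\Delta$. It satisfies $\Gamma r_j\ge f(a)-K\Delta$. It also satisfies $r_j/(1+\alpha)\le f(a)+K\Delta$, by minimality if $j>0$ and trivially if $j=0$. These are the required bounds.

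For the last statement, take $\alpha=1$ and $D=\lfloor(\rho/2+1)/(\gamma+1)\rfloor$, which lies between $\rho/(8\gamma)$ and $\rho$. $\square$

## 4. LOWER BOUNDS

We seek a statistic that is hard to approximate privately within a factor of about $D$, yet can be tested with gap $\gamma$ from only $O(D/\gamma)$ sampled IDs.

**The Statistic.** Let $D\ge1$ be an integer and let $q\ge(100D)^8$ be a power of two. The IDs are the $m=q^2$ points of the affine plane $\mathbb F_q^2$, and $Z=m$. The plane has $q^2+q$ lines, with $q+1$ through each point. For $a\in\mathbb Z^m$, let
$$X=\{i:a_i\text{ is odd}\},\qquad n=|X|,\qquad n_\ell=|X\cap\ell|\ \text{ for each line }\ell.$$
For binary data, $X$ is the set of users present. Define
$$f(a)=\max\Big\{\frac nD,\ \Big(\sum_\ell n_\ell^4\Big)^{1/4}\Big\}.\tag{8}$$
We have $X(-a)=X(a)$ and $X(a+b)\subseteq X(a)\cup X(b)$. By Minkowski's inequality, $f$ is subadditive. Its sensitivity is $\Delta=(q+1)^{1/4}$.

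**A Small Sketch.** We need a counting fact, proved in Appendix A.

**Claim 1.** *There are disjoint collinear sets $Y_j\subseteq X$, each of size at least 4, such that*
$$\sum_\ell n_\ell^4\le2(q+1)n+8n^3+16\sum_j|Y_j|^4.$$

**Lemma 4.** *For every $\gamma\ge1000$, the statistic (8) is $(\gamma,\,O((1+D/\gamma)\log m))$-testable on every range, by $\mathbb F_2$-linear sketches.*

*Proof.* We use a standard primitive. Sample each ID independently at a given rate, and keep $\lceil k\log(m+1)\rceil+7$ random parities of the sampled part $X'$ of $X$. There are at most $(m+1)^k$ sets of size at most $k$. Except with probability $1/128$, none of them other than $X'$ has the same parities. So we recover $X'$ if $|X'|\le k$, and otherwise learn that $|X'|>k$.

If $r<\Delta$, then $f(a)\le r$ exactly when $X$ is empty. Rate 1 and $k=0$ decide this. For $r\ge\Delta$, put
$$\lambda=\gamma/1000,\qquad n_r=\min\{Dr,\ r^4/(q+1)\}\ge1.$$
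Accept if both of the following hold:

- a sample at rate $1/n_r$ has at most 24 points;
- a sample at rate $1/(\lambda r)$ has at most $\lceil24D/\lambda\rceil$ points, no four of them collinear.

The sketch has the claimed size, and recovery fails with probability at most $1/64$.

Suppose $f(a)\le r$. Then $n\le n_r$, since $\sum_\ell n_\ell^4\ge(q+1)n$. By Markov's inequality, each size limit is exceeded with probability at most $1/24$. The expected number of collinear quadruples in the second sample is at most $\sum_\ell n_\ell^4/(24r^4)\le1/24$. So we accept with probability greater than $2/3$.

Suppose $f(a)>\gamma r$. If $n>100n_r$, Chebyshev's inequality shows that the first sample is too large with probability at least $0.98$.

Otherwise, $n/D\le100r$ and $(q+1)n\le100r^4$. Treating $n\ge D^4$ and $n<D^4\le\sqrt q$ separately gives
$$n^3\le\max\{(n/D)^4,\ qn\}\le10^8r^4.$$
Also $\sum_\ell n_\ell^4>10^{12}(\lambda r)^4$. By Claim 1, the numbers $t_j=|Y_j|/(\lambda r)$ therefore satisfy $\sum_jt_j^4\ge6\cdot10^{10}$.

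Split $Y_j$ into four parts, each of size at least $|Y_j|/8$. The second sample meets all four with probability at least $(1-e^{-t_j/8})^4$. These events are independent for different $j$. If some $t_j\ge100$, its event has probability above $0.99$. If not, each event has probability at least $(t_j/200)^4$, and these bounds sum to more than 30. In both cases the sample contains four collinear points with probability above $0.99$. $\square$

**Hiding a Line.** The next lemma specializes the hybrid argument of Cheu and Ullman [5] to lines. Let $\mathcal P_0$ consist of $n_0$ unit insertions of independent uniform points of the plane. Let $\mathcal P_1$ choose a uniform line and insert $n_0$ independent uniform points of that line.

**Lemma 5.** *For any $(1,q^{-1/2})$-pan-private algorithm, the output distributions under $\mathcal P_0$ and $\mathcal P_1$ have total variation distance at most $6n_0/\sqrt q$.*

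*Proof.* Choose a uniform line $\ell$. In hybrid $t$, draw the first $t$ points from the plane and the rest from $\ell$. Let $\mu_x$ be the law of the memory after $t-1$ uniform points of the plane followed by $x$. Let $\mu_\ell$ and $\bar\mu$ be the averages of $\mu_x$ over $\ell$ and over the plane.

Given $\ell$, the memory at time $t$ has law $\mu_\ell$ in hybrid $t-1$ and law $\bar\mu$ in hybrid $t$. In both, the output is the same randomized function of $\ell$ and this memory. It therefore suffices to show that $\mathbb E_\ell\,\mathrm{TV}(\mu_\ell,\bar\mu)\le6/\sqrt q$.

Put $\delta=q^{-1/2}$. Replacing one insertion takes two neighbor steps, so $\mu_x(\mathcal E)\le e^2\bar\mu(\mathcal E)+4\delta$ for every event $\mathcal E$. Let $\varphi_x=d\mu_x/d\bar\mu$ and $\varphi'_x=\min\{\varphi_x,e^2\}$. Taking $\mathcal E=\{\varphi_x>e^2\}$ gives
$$\int(\varphi_x-\varphi_x')\,d\bar\mu\le4\delta.$$

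Two distinct points lie on exactly one line. So every mean-zero function $b$ on the plane satisfies
$$\sum_\ell\Big(\sum_{x\in\ell}b(x)\Big)^2=q\sum_xb(x)^2.$$
Equivalently, averaging a function over a random line divides its variance by $q+1$.

For each value of the memory, the function $x\mapsto\varphi'_x$ has standard deviation at most $e^2/2<4$. Integrating over the memory and restoring the truncated parts gives
$$\mathbb E_\ell\,\mathrm{TV}(\mu_\ell,\bar\mu)\le\tfrac12\big(4/\sqrt q+8\delta\big)=6/\sqrt q.\qquad\square$$

**Lemma 6.** *If $D\ge2\rho$, every $(1,m^{-1/4})$-pan-private algorithm for (8) with ratio $\rho$ has additive error at least $\sqrt q/(244\rho)$, even on partly dynamic data.*

*Proof.* Take $n_0=\lfloor\sqrt q/60\rfloor\ge\sqrt q/61$. By Lemma 5, the two output distributions are at distance at most $0.1$.

Under $\mathcal P_1$, the points are distinct with probability at least $1-n_0^2/(2q)\ge0.99$. In that case $f(a)\ge n_0$.

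Under $\mathcal P_0$, some four of the draws lie on a common line with probability at most $(q^2+q)\binom{n_0}4q^{-4}\le0.01$. If none do, then
$$\sum_\ell n_\ell^4\le27(q+1)n_0\le(n_0/D)^4,$$
where the last step uses $\sqrt q\ge10^8D^4$. In that case $f(a)\le n_0/D\le n_0/(2\rho)$.

Suppose the additive error is less than $n_0/(4\rho)$. Then the output exceeds $3n_0/(4\rho)$ with probability at least $0.66$ under $\mathcal P_1$, and at most $0.34$ under $\mathcal P_0$. This contradicts the distance bound. $\square$

**Theorem 2.** *There are constants $c,C>0$ with the following property. Let $\rho\ge\gamma\ge1000$ and $S\ge C(\rho/\gamma)\log\rho$. For some $m=Z=2^{\Theta(\gamma S/\rho)}$, there is a subadditive statistic such that:*

- *it is $(\gamma,S)$-testable on every range by linear sketches; and*
- *every $(1,m^{-1/4})$-pan-private algorithm for it with ratio $\rho$ has additive error at least $2^{c\gamma S/\rho}\Delta$, even on partly dynamic data.*

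*Proof.* Use (8) with $D=\lceil2\rho\rceil$. By Lemma 4, its tests take at most $C_1(\rho/\gamma)\log q$ bits for an absolute constant $C_1$. Let $q$ be the largest power of two for which this is at most $S$. If $C$ is large enough, then $q\ge(100D)^8$ and $\log q=\Theta(\gamma S/\rho)$. Since $\rho\le q^{1/8}/200$, Lemma 6 gives
$$\frac E\Delta\ge\frac{\sqrt q}{244\,\rho\,(q+1)^{1/4}}\ge\tfrac12q^{1/8}\ge2^{c\gamma S/\rho}.\qquad\square$$

Theorems 1 and 2 together give the following.

**Corollary 1.** *Fix $\gamma\ge1000$ and $\varepsilon=1$. Consider subadditive statistics with $\log(mZ)=O(S)$ that are $(\gamma,S)$-testable on every range. All of them have pan-private algorithms with ratio $O(S/\log S)$ and additive error $S^{O(1)}\Delta$. For any ratio $o(S/\log S)$, some of them require additive error $S^{\omega(1)}\Delta$.*

We return to the recipe of [12], which starts from a single sketch that estimates $f$.

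**Corollary 2.** *For every constant $\rho$ and infinitely many $m$, some subadditive statistic has a randomized linear sketch of $O(\log^2m\log\log m)$ bits that estimates it with ratio 2000 and no additive error. Yet every 1-pan-private algorithm for it with ratio $\rho$ has additive error $\Omega(m^{1/8}\Delta)$.*

*Proof.* Use (8) with $D=\lceil2\rho\rceil$. Run the tests of Lemma 4 with $\gamma=1000$ at the powers of two from 1 to $2m\Delta$. Amplify each by a majority of $O(\log\log m)$ repetitions. If the least accepted threshold is $r=1$, return 0. Otherwise return $r/2$, which lies in $[f(a)/2000,\,f(a)]$. The lower bound is Lemma 6. $\square$

## 5. DISCUSSION

For subadditive statistics, an $S$-bit test with gap $\gamma$ guarantees pan-private additive error $2^{\Theta(\gamma S/\rho)}\Delta$ at ratio $\rho$, up to logarithmic factors and in the range of Theorem 2.

**Statistics with Constant-Size Tests.** Corollary 2 does not rule out small error for distinct counts. After hashing each coordinate, the Hamming distance test of [10] shows that they are $(1+\alpha,O_\alpha(1))$-testable. Theorem 1 with $D=1$ then gives any fixed ratio above 1 with polylogarithmic additive error, in agreement with [13].

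**Other Statistics.** Subadditivity cannot be dropped from Theorem 1. Take $f$ from (8) with $q\ge(100D)^{16}$, take $n_0$ from Lemma 6, and let $f'=\min\{f,n_0\}^2/n_0$. One user changes $f'$ by at most $2\Delta$, and $f'$ is $(10^6,S)$-testable with $S=\Theta(D\log m)$. In the two cases in the proof of Lemma 6, it equals $n_0$ or is at most $n_0/D^2$. So ratio $\rho=D^2/2$ forces additive error at least $n_0/(2D^2)=2^{\Omega(S/\sqrt\rho)}\Delta$.

**Efficiency.** Theorem 1 is an existence result. The algorithm keeps $kL$ counters and a data-independent matrix, but we obtain the matrix through a convex program of exponential size. We do not know an efficient construction.

**Other Measures of Sketch Size.** Our bounds match when $S$ counts the bits needed for one threshold. Theorem 1 also applies when $S$ is the size of one sketch serving all thresholds. Our hard statistic is then larger by a factor of $O(\log m\log\log m)$, and the exact trade-off for that measure remains open.

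## APPENDIX

### A. PROOFS FOR SECTION 4

*Proof of Claim 1.* Assume $n\ge1$, and call a line *heavy* if $n_\ell\ge2\sqrt n$. There are at most $\sqrt n$ heavy lines. Otherwise, choose $\lfloor\sqrt n\rfloor+1$ of them. Each contains at least $\sqrt n$ points of $X$ that lie on none of the others, which gives more than $n$ points in total.

For each heavy line $\ell$, let $Y_\ell$ consist of the points of $X\cap\ell$ on no other heavy line. These sets are disjoint, and $|Y_\ell|\ge n_\ell-\sqrt n\ge n_\ell/2$. Heavy lines thus contribute at most $16\sum|Y_\ell|^4$ to $\sum_\ell n_\ell^4$. The sets of size at most 3 account for at most $16\cdot27n\le(q+1)n$ of this bound. The remaining sets are the $Y_j$.

Lines with $n_\ell=1$ contribute at most $(q+1)n$. Lines with $2\le n_\ell<2\sqrt n$ satisfy $n_\ell^4\le8n\cdot n_\ell(n_\ell-1)$. Since $\sum_\ell n_\ell(n_\ell-1)=n(n-1)$, they contribute at most $8n^3$. Adding these bounds proves the claim. $\square$
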